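# Multilevel capacitated facility location: logarithmic hardness, and a polylogarithmic approximation with 1+ε capacity violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric $k$-level capacitated facility location problem, every unit of demand must be shipped through one open facility on each of $k$ levels. Each facility has an opening cost and a hard capacity, and the demand of a client may be split. Constant performance guarantees have long been known when there are no capacities, and when there is one level. For the general problem, the best guarantee known is linear in $k$.

We show that no constant guarantee is possible unless $\mathcal P=\mathcal{NP}$. For every fixed $k\ge7$, the problem is $\mathcal{NP}$-hard to approximate within $\lfloor\log_7k\rfloor/9$. This holds even with a single client, and even if the capacities may be exceeded by any constant factor. We also give a randomized algorithm that, for any fixed $\epsilon>0$, exceeds the capacities by a factor of at most $1+\epsilon$ and runs in expected time $n^{O(\log k)}$. Its expected cost is at most $O(\log^7k)$ times the facility cost plus $O(\log k)$ times the shipping cost of any feasible solution. Unless $\mathcal{NP}=\mathcal{RP}$, the factor on the shipping cost is optimal up to a constant.

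## 1 Introduction

Goods in a distribution network pass through facilities of several kinds, such as plants, warehouses and depots, each of which can handle only a limited amount. The *$k$-level capacitated facility location problem* is the basic model of this situation. We must decide which facilities to open, and ship all demand through one open facility on each of $k$ levels without overloading any of them. The aim is to minimize the sum of the facility and shipping costs. We assume throughout that distances form a metric.

Shmoys, Tardos, & Aardal [21] gave the first constant performance guarantee for uncapacitated facility location, and extended it in two directions. One was to capacitated facilities, where they allowed the capacities to be exceeded by a constant factor. The other was to two levels of facilities. They also remarked that the two extensions can be combined.

Each direction has since been taken much further. For one level with hard capacities, Korupolu, Plaxton, & Rajaraman [17] obtained a constant guarantee with no violation when the capacities are uniform. Pál, Tardos, & Wexler [19] did so for arbitrary capacities, and Bansal, Garg, & Gupta [5] improved the constant to 5. Without capacities, Aardal, Chudak, & Shmoys [1] gave a 3-approximation algorithm for any number of levels. Byrka & Rybicki [8] improved on this for each fixed $k$, and Krishnaswamy & Sviridenko [18] proved a lower bound of 1.61 for large $k$. For one uncapacitated level, the threshold is now known to be about 1.463; see [15]. Guarantees independent of $k$ are also known for *soft* capacities, where a facility may be opened many times [7, 2].

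It is natural to expect a constant guarantee for many levels with hard capacities as well, at least if the capacities are relaxed as in [21]. The closest earlier result is due to Du, Wang, & Xu [10], who obtained the guarantee $k+2+\sqrt{k^2+2k+5}+\epsilon$ with no violation. We know of no earlier sublinear guarantee, even with relaxed capacities, and of no earlier superconstant lower bound.

We prove that the expected constant does not exist unless $\mathcal P=\mathcal{NP}$. For every fixed $k$, an algorithm must lose a factor of $\Omega(\log k)$ on the shipping cost. This is so whatever constants it is allowed to lose on the facility cost and on the capacities, even constants that depend on $k$. Our instances have only one client, so without capacities they would be shortest path problems.

We then show that the loss need not be linear. For fixed $\epsilon>0$, we give a randomized algorithm that exceeds the capacities by a factor of at most $1+\epsilon$, and loses in expectation $O(\log^7k)$ on the facility cost and $O(\log k)$ on the shipping cost. On inputs of size $n$ its expected running time is $n^{O(\log k)}$, which is polynomial for each fixed $k$. A variant with the same violation has guarantee $O(k^\gamma)$, for any fixed $\gamma>0$, and runs in expected polynomial time when $k$ is part of the input.

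Thus, if $\mathcal{NP}\ne\mathcal{RP}$, then for every fixed violation factor greater than 1, the best guarantee attainable for fixed $k$ is $(\log k)^{\Theta(1)}$, and the best factor on the shipping cost is $\Theta(\log k)$. When no violation is allowed, our lower bound applies but our algorithm does not, and the gap between $\log k$ and $k$ remains open.

Several of our tools come from earlier work. The lower bound repeatedly replaces the edges of a graph by a gadget. This operation produces the diamond graphs of Imase & Waxman [16], and Gupta, Talwar, & Witmer [14] used it to amplify hardness. Our gadget is analyzed by the usual random decoding of label lists. The algorithm uses a linear program indexed by paths in a hierarchy, as in Bateni, Charikar, & Guruswami [6] and in [8], and rounds it from the top down in the manner of Garg, Konjevod, & Ravi [12]. The exponential moment argument of Lemma 9 follows Guo et al. [13] and Dinitz, Kortsarz, & Li [9]; see also [4].

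The main new steps are the following. In the lower bound, we show that detours forced at different scales add up. In the algorithm, we show that any solution can be reorganized into a shallow hierarchy of bundles, and that rare overloads can be repaired cheaply. These two facts make the guarantee independent of the numbers of clients and facilities.

## 2 The $k$-level capacitated facility location problem

The input consists of a set $D$ of clients and disjoint sets $F_1,\dots,F_k$ of facilities, where $k\ge2$. We write $F$ for their union. Client $j$ has a positive integer demand $d_j$, and $\Delta=\sum_jd_j$. Facility $i$ has a cost $f_i\ge0$ and a positive integer capacity $u_i$. The distances $c_{ij}$ on $D\cup F$ are non-negative and symmetric, and obey the triangle inequality. We let $n$ denote the length of the input in binary.

A *route* is a sequence $(i_0,i_1,\dots,i_k)$ with $i_0\in D$ and $i_t\in F_t$ for $t\ge1$. Its *steps* are the pairs $(i_{t-1},i_t)$, and its length is the sum of their distances. A *flow* assigns a non-negative amount to each route. Its *shipping cost* is the sum of amount times length, and the *load* of a facility is the amount passing through it.

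A *solution* is a set of open facilities, together with a flow that uses only these facilities and ships exactly $d_j$ from each client $j$. It is *$\rho$-relaxed* if each facility $i$ has load at most $\rho u_i$, and *feasible* if it is 1-relaxed. We assume that a feasible solution exists. Once the open facilities are chosen, a best $\rho$-relaxed flow can be found by a minimum-cost flow computation. For $\rho=1$ this flow may be taken to be integral.

An *$(\alpha,\beta;\rho)$-approximation algorithm* returns a $\rho$-relaxed solution of total cost at most $\alpha f^*+\beta c^*$, whenever some feasible solution has facility cost $f^*$ and shipping cost $c^*$. The case $\alpha=\beta$ is an ordinary performance guarantee. A randomized algorithm must always return a $\rho$-relaxed solution, and must meet the cost bound in expectation. In [21] an enlarged facility is proportionately more expensive. That convention would preserve our lower bound, and would multiply our upper bound by at most $1+\epsilon$.

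Our algorithm begins by treating each level separately. This alone gives only an $O(k)$ guarantee, so we shall hold the resulting facilities in reserve and use them rarely.

**Lemma 1** *In polynomial time we can find sets $S_t\subseteq F_t$, with union $S$, and numbers $z_{ij}\ge0$ that vanish for $i\notin S$, such that*

1. *$\sum_{i\in S_t}z_{ij}=d_j$ for each $j$ and $t$, and $\sum_jz_{ij}\le u_i$ for each $i$;*
2. *for every feasible solution, with costs $f^*$ and $c^*$,*
$$\sum_{i\in S}f_i+\frac1k\sum_{i\in S}\sum_{j\in D}c_{ij}z_{ij}\le10(f^*+c^*).$$

**Proof:** The metric single-level problem with arbitrary hard capacities and splittable demands has a polynomial-time 10-approximation algorithm [19]. Apply it to each $F_t$, with all distances divided by $k$. Suppose the given solution spends $f_t^*$ on the facilities of level $t$. Sending its demand directly to these facilities shows that the single-level optimum is at most $f_t^*+c^*/k$. Now sum over $t$. ∎

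We call the members of $S$ the *reserve* facilities.

## 3 A logarithmic lower bound

Our reduction is from *label cover*. An instance is a bipartite graph $(U,V,E)$ that is regular on each side, together with an alphabet $\Sigma$ and a relation $\Pi_e\subseteq\Sigma\times\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e=pq$ if the labels of $p$ and $q$ form a pair in $\Pi_e$. The *value* of the instance is the largest fraction of the edges that a labeling satisfies. We use the following consequence of the PCP theorem [3] and parallel repetition [20]; see [11] for the regularity.

**Theorem 2** *For each $\delta\in(0,1/2]$, a formula of size $N$ can be transformed, in time $N^{O(\log(1/\delta))}$, into a label cover instance whose value is 1 if the formula is satisfiable, and at most $\delta$ otherwise.*

Fix positive integers $H$, $\alpha$ and $\rho$, and set
$$k=7^H,\qquad\eta=\frac1{100\alpha},\qquad T=\frac{2\rho}\eta,\qquad\delta=\frac\eta{2\rho T^2}.$$
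From a label cover instance we build a graph $Q$ with eight layers of weighted vertices.

| layer | vertices | weight of each |
|---|---|---|
| 0 | $s$ | $1$ |
| 1 | $o$ | $1$ |
| 2 | $p\in U$ | $1/\lvert U\rvert$ |
| 3 | $(p,a)\in U\times\Sigma$ | $1/\lvert U\rvert$ |
| 4 | $(e,a,b)$ with $e\in E$ and $(a,b)\in\Pi_e$ | $1/\lvert E\rvert$ |
| 5 | $(q,b)\in V\times\Sigma$ | $1/\lvert V\rvert$ |
| 6 | $q\in V$ | $1/\lvert V\rvert$ |
| 7 | $s'$ | $1$ |

Join $o$ to $s$ and to all of $U$, and join $s'$ to all of $V$. Join each $p$ to all $(p,a)$, and each $q$ to all $(q,b)$. For $e=pq$, join $(e,a,b)$ to $(p,a)$ and to $(q,b)$. The weight of an edge is the smaller of the weights of its ends.

We next define layered graphs $G_0,\dots,G_H$ in which each edge has a *thickness*. Let $\ell_r=7^{H-r}$. Each edge of $G_r$ will join two layers that are $\ell_r$ apart. The graph $G_0$ is a single edge of thickness $\Delta=(|U||V||E|)^H$. Its lower end, in layer 0, is the only client and has demand $\Delta$. Its upper end, in layer $k$, is a facility of cost 0 and capacity $\Delta$.

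In *stage* $r$ we obtain $G_r$ by replacing every edge of $G_{r-1}$ with its own copy of $Q$. Suppose that the edge has thickness $\theta$ and joins layers $t$ and $t+7\ell_r$.

- The vertices $s$ and $s'$ are identified with its lower and upper ends.
- A vertex of weight $w$ in layer $m\in\{1,\dots,6\}$ of $Q$ becomes a facility in layer $t+m\ell_r$, with capacity $\theta w$ and cost $\eta\ell_r\theta w$.
- An edge of weight $w$ receives thickness $\theta w$.

Finally, $F_t$ is layer $t$ of $G_H$, and $c$ is the shortest path metric of $G_H$ with unit edge lengths. All capacities are integers. By induction on $r$, the facilities of any one level have the same capacity and the same cost. The size of the instance is $|Q|^{O(H)}$.

**Lemma 3** *If the label cover instance has value 1, then there is a feasible solution with shipping cost $k\Delta$ and facility cost at most $\eta Hk\Delta$.*

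**Proof:** Fix a labeling that satisfies every edge. Delete from layers 3, 4 and 5 of $Q$ the vertices that disagree with it, and send along each remaining edge an amount equal to its weight. By regularity this is a unit flow from $s$ to $s'$, and each remaining vertex carries exactly its weight.

Start with $\Delta$ units on the edge of $G_0$. In each stage, replace the flow on each used edge by the appropriate multiple of this unit flow. Every used edge then carries exactly its thickness, and every used facility exactly its capacity. All routes have length $k$. The used facilities in a layer created in stage $r$ cost $\eta\ell_r\Delta$ in total, and that stage creates fewer than $k/\ell_r$ layers. ∎

A route need not follow the edges of the graph. We show next that a departure at scale $\ell_r$ forces a single step of length at least $\ell_r$.

**Lemma 4** *Let $(i_0,\dots,i_k)$ be a route, let $\ell=\ell_r$, and let $t<k$ be a multiple of $\ell$. If every step between $i_t$ and $i_{t+\ell}$ is shorter than $\ell$, then $i_t$ and $i_{t+\ell}$ are adjacent in $G_r$.*

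**Proof:** Every step has length at least 1, so $\ell\ge7$. The vertices of $G_r$ are exactly those of $G_H$ whose layer is a multiple of $\ell$. Each edge of $G_r$ has become a subgraph of $G_H$, which we call a *piece*, and a piece meets the rest of $G_H$ only in its two ends. Let $g=(\ell-1)/2$. Then $i_{t+g}$ is an inner vertex of exactly one piece.

Replace each step by a shortest path. For $0\le m<g$, the path from $i_{t+m}$ to $i_{t+m+1}$ cannot touch layer $t+\ell$, since this would require length at least $2\ell-2m-1\ge\ell$. Nor can it touch layer $t-\ell$. So the walk from $i_t$ to $i_{t+g}$ stays within the pieces that have $i_t$ as an end.

For $g\le m<\ell$, the path cannot touch layer $t$, since this would require length at least $2m+1\ge\ell$. Nor can it touch layer $t+2\ell$. So the walk from $i_{t+\ell}$ back to $i_{t+g}$ stays within the pieces that have $i_{t+\ell}$ as an end. The piece containing $i_{t+g}$ therefore has ends $i_t$ and $i_{t+\ell}$. ∎

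A *window* of stage $r\in\{1,\dots,H\}$ is a range of layers $[t,t+7\ell_r]$, where $t<k$ is a multiple of $7\ell_r$. Its *scale* is $\ell_r$. A route is *straight* in this window if $i_t,i_{t+\ell_r},\dots,i_{t+7\ell_r}$ is a path in $G_r$. Such a path lies in a single copy of $Q$, and we say that the route goes straight through that copy.

By Lemma 4, a window in which a route is not straight contains a step at least as long as its scale. Charge the scale to that step. A step lies in one window of each stage, so the charges to it are distinct powers of 7, none greater than its length. Hence, for every route,
$$\sum_{\text{windows where it is not straight}}\text{scale}\ \le\ \frac76\cdot\text{length}.\tag{1}$$

**Lemma 5** *Suppose that the label cover instance has value at most $\delta$, and consider a $\rho$-relaxed solution. For each copy of $Q$ made in stage $r$, the cost of the open facilities in layers $1,\dots,6$ of this copy is at least $\ell_r$ times the flow that goes straight through it.*

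**Proof:** Let the copy replace an edge of thickness $\theta$, and let $W$ be the total weight of these open facilities. Their cost is $\eta\ell_r\theta W$, so we must bound the straight flow by $\eta\theta W$. If there is any straight flow, then $o$ is open, and so we may assume that $W\ge1$.

Call a label $a$ of a vertex $p\in U\cup V$ open if $(p,a)$ is open, and call $p$ *crowded* if it has more than $T$ open labels. The crowded vertices have total weight at most $W/T$. They therefore carry at most $\rho\theta W/T=\eta\theta W/2$.

All other straight flow passes through triples $(pq,a,b)$ for which $p$ and $q$ are not crowded and both $(p,a)$ and $(q,b)$ are open. Give each vertex a uniformly random open label, independently, or an arbitrary label if it has none. Each such triple agrees with this labeling with probability at least $1/T^2$. But at most $\delta|E|$ triples agree with any one labeling. So there are at most $T^2\delta|E|$ such triples, and they carry at most $\rho\theta T^2\delta=\eta\theta/2\le\eta\theta W/2$. ∎

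Suppose that the value is at most $\delta$, and that a $\rho$-relaxed solution has facility cost $\hat f$ and shipping cost $\hat c$. The scales of all windows sum to $Hk/7$, and $\Delta$ units of flow cross each window. Applying Lemma 5 to the straight flow in each window, and (1) to the rest, we get
$$\frac{Hk\Delta}7\le\hat f+\frac76\,\hat c,\qquad\text{and so}\qquad\hat f+\hat c\ge\frac6{49}Hk\Delta.$$
If instead the value is 1, then by Lemma 3 an $(\alpha,H/9;\rho)$-approximation algorithm finds a solution of cost at most
$$\Bigl(\frac1{100}+\frac19\Bigr)Hk\Delta<\frac6{49}Hk\Delta.$$
It therefore distinguishes the two cases. By Markov's inequality, a randomized algorithm does so with probability at least $1/100$, and with one-sided error. If the number of levels is not a power of 7, we append levels that each contain one free facility of capacity $\Delta$, located at the top vertex. This proves our first main result.

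**Theorem 6** *Fix $k\ge7$, and fix any $\alpha,\rho\ge1$, possibly depending on $k$. Unless $\mathcal P=\mathcal{NP}$, the metric $k$-level capacitated facility location problem has no polynomial-time $(\alpha,\lfloor\log_7k\rfloor/9;\rho)$-approximation algorithm. Unless $\mathcal{NP}=\mathcal{RP}$, it has no such randomized algorithm with polynomial expected running time. This holds even if there is one client, and the facilities of each level have equal costs and equal capacities.*

When $k$ is part of the input, we can take $H=\alpha=\rho=\lceil\log^CN\rceil$ for a large constant $C$. The instance then has size $n=N^{O(H\log H)}$. It follows that, for any fixed $\gamma>0$, no polynomial-time algorithm has both its guarantee and its violation bounded by $\log^{1-\gamma}n$, unless $\mathcal{NP}$ has quasi-polynomial-time algorithms.

## 4 A hierarchical linear program

We now turn to the algorithm. Fix $\epsilon\in(0,1/100]$ and an integer $B$ with $2\le B\le k$. Arrange the levels in a tree of intervals. The root is $\{1,\dots,k\}$, and each interval $I$ with more than one level is split into $\min\{B,|I|\}$ consecutive subintervals of nearly equal length. The height of this tree is at most $h=\lceil\log_Bk\rceil$. Set
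$$R=\lceil4h/\epsilon\rceil,\qquad P=(h+1)R,\qquad K=12P\ln(3k/\epsilon),\qquad\lambda=\lceil C_0K\epsilon^{-2}\ln(k/\epsilon)\rceil,$$
where $C_0$ is a sufficiently large absolute constant. Let $\kappa=1/(1-2/R)$, so that $\kappa^h\le1+\epsilon$. A *size* is one of the numbers $1,R,R^2,\dots$ that is at most $\Delta$. We open the reserve facilities at the outset, and from now on treat their costs as 0.

The linear program describes bundles of demand. A bundle gathers at one facility, and is responsible for getting its demand through an interval of levels. For each child interval, it divides its demand among bundles that are no larger than itself.

Formally, a *chain* is a sequence $\sigma=((I_0,v_0,m_0),\dots,(I_r,v_r,m_r))$. Here $I_0,\dots,I_r$ is a downward path from the root of the tree, each $v_s$ is a facility whose level is in $I_s$, and $m_0\ge\dots\ge m_r$ are sizes. We write $(I_\sigma,v_\sigma,m_\sigma)$ for the last triple, and call $v_\sigma$ the *site* of $\sigma$. The chain is a *root* if $r=0$, and a *leaf* if $I_\sigma$ is a single level. For a child $J$ of $I_\sigma$, let $X(\sigma,J)$ be the set of chains that extend $\sigma$ by one triple with interval $J$. We divide it into $X^=(\sigma,J)$, the chains of size $m_\sigma$, and $X^<(\sigma,J)$, the smaller ones.

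There are three kinds of non-negative variables.

- For each chain $\sigma$, the variable $y_\sigma$ is the number of bundles of type $\sigma$.
- For each root $\sigma$, the variable $a_{\sigma j}$ is the amount that these bundles take from client $j$.
- For each leaf $\sigma$ with $I_\sigma=\{t\}$, the variable $w_{\sigma i}$ is the load that they put on facility $i$. It is fixed at 0 unless $i\in S_t\cup\{v_\sigma\}$.

If $\sigma$ is not a leaf, then $w_{\sigma i}$ denotes the sum of $w_{\tau i}$ over the leaves $\tau$ that extend $\sigma$. We also write
$$\bar y_{\sigma J}=y_\sigma-\sum_{\tau\in X^=(\sigma,J)}y_\tau.$$
The program is to minimize
$$\sum_{\sigma\text{ root}}\sum_jc_{jv_\sigma}a_{\sigma j}+2\sum_{\sigma,J}\sum_{\tau\in X(\sigma,J)}c_{v_\sigma v_\tau}m_\tau y_\tau+\sum_{\sigma\text{ leaf}}\Bigl(\lambda f_{v_\sigma}y_\sigma+2\sum_ic_{v_\sigma i}w_{\sigma i}\Bigr)\tag{2}$$
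subject to the following constraints, for all applicable $i$, $j$, $\sigma$ and $J$:
$$\sum_{\sigma\text{ root}}a_{\sigma j}=d_j,\tag{3}$$
$$\sum_ja_{\sigma j}=m_\sigma y_\sigma\quad\text{and}\quad a_{\sigma j}\le d_jy_\sigma\qquad(\sigma\text{ a root}),\tag{4}$$
$$\sum_{\tau\in X(\sigma,J)}m_\tau y_\tau=m_\sigma y_\sigma,\tag{5}$$
$$\sum_iw_{\sigma i}=m_\sigma y_\sigma\qquad(\sigma\text{ a leaf}),\tag{6}$$
$$\sum_{\sigma\text{ root}}w_{\sigma i}\le(1+\epsilon)^2u_i,\tag{7}$$
$$w_{\sigma i}\le2u_iy_\sigma,\tag{8}$$
$$\sum_{\tau\in X^<(\sigma,J)}w_{\tau i}\le2Ru_i\,\bar y_{\sigma J},\tag{9}$$
$$y_\sigma\le2|F|P\quad(\sigma\text{ a root}),\qquad y_\tau\le2|F|Py_\sigma\quad(\tau\in X(\sigma,J)).\tag{10}$$
The constraints (10) are needed only to bound the running time. The program has $n^{O(h)}$ variables and constraints.

To bound its value, fix a feasible solution with costs $f^*$ and $c^*$. We may assume that its flow is integral, and so consists of $\Delta$ *units*, each with its own route. We write $j(x)$ for the client of unit $x$.

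**Lemma 7** *For each interval $I$ of the tree, the units can be partitioned into groups whose cardinalities are sizes, so that the following hold. Here $m_I(x)$ is the cardinality of the group of $I$ that contains $x$.*

1. *Each group of $I$ has a hub: a facility with level in $I$ that lies on the routes of all of its units.*
2. *If $J$ is a child of $I$, then $m_J(x)\le m_I(x)$.*
3. *For each facility $i$ with level in $I$ and each size $m$, at most $Pm$ of the units through $i$ have $m_I(x)=m$.*

**Proof:** We treat the intervals from the root down. Let $I'$ be the parent of $I$; if $I$ is the root, put $m_{I'}(x)=\infty$. Let $m$ run down through the powers of $R$, from the first one above $\Delta$ to 1. In round $m$, a unit is *eligible* if it is not yet grouped and $m_{I'}(x)\ge m$. As long as some facility with level in $I$ lies on the routes of $m$ eligible units, we make these $m$ units a group with that hub. Round 1 groups all remaining units. Properties 1 and 2 are immediate.

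If $m_I(x)=m<m_{I'}(x)$, then $x$ was still eligible when round $Rm$ ended. So fewer than $Rm$ such units pass through $i$. Every other unit with $m_I(x)=m$ has $m_{I'}(x)=m$. The count in property 3 thus grows by at most $Rm$ at each of the at most $h+1$ intervals from the root to $I$. ∎

**Lemma 8** *The linear program has a feasible solution of value $O(\lambda P\log(k/\epsilon))\,f^*+O(Bh)\,c^*$.*

**Proof:** We give each group a site, link the groups of each interval to those of its children, and then read off a solution.

*Sites and loads.* Let $G$ be a group of a single level $\{t\}$. Let $g$ be its hub, and let $L_g$ be the number of units through $g$. Call $G$ *tiny* if $|G|\le\epsilon L_g/(2Pk)$. By property 3, the tiny groups of $\{t\}$ with hub $g$ contain at most $\epsilon L_g/k$ units in total. The other groups of $\{t\}$ with hub $g$ have $O(\log(k/\epsilon))$ different sizes, so there are $O(P\log(k/\epsilon))$ of them.

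For a tiny group, let the site $v_G$ be the facility of $S_t$ nearest to $g$. For every other group, of any interval, let the site $v_G$ be its hub.

Each group of a single level also gets a load vector $\xi_G$ with total $|G|$. If $G$ is not tiny, then $\xi_G$ puts everything on $g$. If $G$ is tiny, then
$$\xi_G(i)=\frac{|G|}{L_g}\sum_{x\text{ through }g}\frac{z_{i,j(x)}}{d_{j(x)}}\qquad(i\in S_t).$$
Together the tiny groups put at most $(\epsilon/k)\sum_jz_{ij}$ on $i$. Hence
$$\sum_G\xi_G(i)\le(1+\epsilon)u_i.\tag{11}$$
For a tiny group let $A_G=\sum_ic_{gi}\xi_G(i)$. The choice of its site gives
$$|G|\,c_{gv_G}\le A_G\qquad\text{and}\qquad\sum_ic_{v_Gi}\,\xi_G(i)\le2A_G.\tag{12}$$
Since $c_{gi}\le c_{g,j(x)}+c_{i,j(x)}$, Lemma 1 gives
$$\sum_{G\text{ tiny}}A_G\le\frac\epsilon k\Bigl(kc^*+\sum_{i,j}c_{ij}z_{ij}\Bigr)\le11\epsilon(f^*+c^*).\tag{13}$$

*Links.* Let $J$ be a child of $I$, and let $G$ be a group of $I$. Let $\phi$ be the fraction of the units of $G$ with $m_J(x)<|G|$. For each group $G'$ of $J$, define
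$$p(G,G')=\begin{cases}|G\cap G'|/|G'|&\text{if }\phi\ge1/R,\\ |G\cap G'|/((1-\phi)|G'|)&\text{if }\phi<1/R\text{ and }|G'|=|G|,\\0&\text{otherwise.}\end{cases}$$
By property 2, $p(G,G')>0$ implies $|G'|\le|G|$. For either range of $\phi$,
$$\sum_{G'}p(G,G')|G'|=|G|\qquad\text{and}\qquad p(G,G')|G'|\le\kappa|G\cap G'|.\tag{14}$$
In particular, $\sum_Gp(G,G')\le\kappa$.

Suppose that we put weights of at most 1 on the groups of some interval, and propagate them down the tree using the multipliers $p$. After $r$ steps, no group has weight above $\kappa^r\le1+\epsilon$. With (11), this gives the following fact:

$(*)$ *The resulting weighted sum of the vectors $\xi_G$ puts at most $(1+\epsilon)^2u_i\le2u_i$ on each facility $i$.*

*The solution.* Consider each sequence of groups $G_0,\dots,G_r$ along a downward path $I_0,\dots,I_r$ from the root, with weight $\prod_{s<r}p(G_s,G_{s+1})>0$. Let $\sigma$ be the chain with triples $(I_s,v_{G_s},|G_s|)$. The sequence contributes its weight to $y_\sigma$. If $r=0$, it contributes to $a_{\sigma j}$ the number of units of client $j$ in $G_0$. If $\sigma$ is a leaf, it contributes its weight times $\xi_{G_r}(i)$ to $w_{\sigma i}$.

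Constraints (3), (4) and (6) hold by construction, and (5) follows from (14). For (7), apply $(*)$ with weight 1 on every group of the root interval. It suffices to check (8) and (9) for the contributions of one sequence and its extensions. For (8), apply $(*)$ with weight 1 on $G_r$. For (9), there are two cases.

- If $\phi<1/R$, the sequence contributes nothing to either side.
- If $\phi\ge1/R$, it contributes $\phi$ times its weight to $\bar y_{\sigma J}$. All $p(G_r,G')$ are at most 1, so by $(*)$ it contributes at most $2u_i$ times its weight to the left side.

Finally, (10) holds because $p\le\kappa\le2$ and, by property 3, an interval has at most $|F|P$ groups of each size.

*The cost.* The first term of (2) is at most $c^*$, since a hub lies on the route of each unit in its group. By (14), the second term is at most
$$2(1+\epsilon)\sum_{(I,J)}\sum_xc_{v_Gv_{G'}},$$
where $J$ is a child of $I$, and $G$ and $G'$ are the groups of $x$ in $I$ and $J$. Both of their hubs lie on the part of the route of $x$ within $I$. The intervals at any one depth are disjoint, and each has at most $B$ children. So if all sites were hubs, the double sum would be at most $Bhc^*$. By (12), the tiny groups add at most $\sum_GA_G$ to it.

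In the third term, the sequences that end in any one group have total weight at most $1+\epsilon$. The sites of the tiny groups are free. So by (12) this term is at most
$$(1+\epsilon)\Bigl(O(\lambda P\log(k/\epsilon))f^*+4\sum_GA_G\Bigr).$$
The lemma now follows from (13). ∎

## 5 A randomized rounding algorithm

Take an optimal solution to the linear program, and ignore the chains with $y_\sigma=0$. We *grow* a random tree from a node labeled $\sigma$ as follows. For each child $J$ of $I_\sigma$, independently, we make one of the following choices.

- For each $\tau\in X^=(\sigma,J)$: with probability $y_\tau/y_\sigma$, create a single child labeled $\tau$.
- With the remaining probability $\bar y_{\sigma J}/y_\sigma$, *split*. For each size $m<m_\sigma$, let $n_m$ be the sum of $y_\tau/\bar y_{\sigma J}$ over the chains $\tau\in X^<(\sigma,J)$ of size $m$. Make $\lfloor n_m\rfloor$ draws, and one further draw with probability $n_m-\lfloor n_m\rfloor$. Each draw creates a child labeled by one of these chains, chosen with probability proportional to $y_\tau$.

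All draws are independent, and each child is then grown independently. The expected number of children labeled $\tau$ is $y_\tau/y_\sigma$. By (5), we have $\sum_mmn_m=m_\sigma$. So the children created for $J$ always have total size at least
$$m_\sigma-\sum_{m<m_\sigma}m\ge m_\sigma/\kappa,\tag{15}$$
where the sum is over sizes.

We can now state the algorithm.

1. For each root $\sigma$, perform $\lceil\lambda y_\sigma\rceil$ independent *trials*. A trial grows a tree from $\sigma$ with probability $\lambda y_\sigma/\lceil\lambda y_\sigma\rceil$, and otherwise does nothing.
2. Open the reserve facilities and the sites of all leaves of these trees.
3. Compute a cheapest $(1+10\epsilon)$-relaxed flow on the open facilities.

Step 3 always succeeds, since the reserve facilities alone admit a feasible flow. The expected number of nodes labeled $\tau$ is $\lambda y_\tau$. By (10), the expected running time is therefore $(n/\epsilon)^{O(h)}$. It remains to show that a cheap flow exists. The flows constructed below are used only in the analysis.

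For a tree, let $\Lambda_i$ be the sum of $w_{\tau i}/y_\tau$ over its leaves, where $\tau$ is the label of the leaf. If the tree is grown from $\sigma$, then $E[\Lambda_i]=w_{\sigma i}/y_\sigma$.

**Lemma 9** *For a tree grown from a root, and for each facility $i$,*
$$E\bigl[\Lambda_i\cdot\mathbf 1\{\Lambda_i>Ku_i\}\bigr]\le(\epsilon/k)\,E[\Lambda_i].$$

**Proof:** Let $\theta=1/(6Pu_i)$ and $\zeta=1+1/(h+1)$. Then $\zeta^{h+1}<3$, and $e^z-1\le\zeta z$ for $0\le z\le1/(h+1)$. We claim that a tree grown from any chain whose interval has height at most $r\le h$ satisfies
$$E[e^{\theta\Lambda_i}-1]\le\zeta^{r+1}\theta E[\Lambda_i].$$

At a leaf, $\Lambda_i$ is a constant that is at most $2u_i$, by (8), so the claim holds. At any other node, only the child interval containing the level of $i$ matters; if there is none, then $\Lambda_i=0$. Condition on the choice made for this interval. If it is a single child, the claim follows by induction. If it is a split, then $\Lambda_i$ is a sum of independent contributions, one from each possible draw. Its conditional mean $\mu$ is at most $2Ru_i$, by (9). Applying the induction hypothesis to each contribution bounds the conditional expectation of $e^{\theta\Lambda_i}$ by $\exp(\zeta^r\theta\mu)$. Since $\zeta^r\theta\mu\le1/(h+1)$, this is at most $1+\zeta^{r+1}\theta\mu$. The claim follows.

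The function $(e^z-1)/z$ is at least $e^{z/2}$ for $z>0$. If $\Lambda_i>Ku_i$, then $\theta\Lambda_i>2\ln(3k/\epsilon)$, and so
$$\theta\Lambda_i\le\frac{\epsilon}{3k}\,(e^{\theta\Lambda_i}-1).$$
Take expectations and apply the claim with $r=h$. ∎

**Lemma 10** *Each trial $s$ determines a flow $Z_s$ through open facilities, such that these flows are independent and, with $Z=\frac1\lambda\sum_sZ_s$, the following hold.*

- $(P1)$ *Each $Z_s$ ships at most $d_j$ from client $j$, and puts load at most $Ku_i$ on facility $i$.*
- $(P2)$ *In expectation, $Z$ ships between $(1-2\epsilon)d_j$ and $d_j$ from client $j$, and puts load at most $(1+3\epsilon)u_i$ on facility $i$.*
- $(P3)$ *The expected shipping cost of $Z$, plus the expected cost of the open facilities outside $S$, is at most the value of (2).*

**Proof:** A trial that does nothing gives the zero flow. Consider a tree grown from a root $\sigma$. Send $a_{\sigma j}/((1+\epsilon)y_\sigma)$ from each client $j$ to $v_\sigma$. By (4), this is at most $d_j$, and the total is $m_\sigma/(1+\epsilon)$.

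This demand now makes a tour of the tree. At an inner node, it takes the child intervals in increasing order. For each one it goes to the site of one of the corresponding children, chosen in proportion to their sizes, makes the tour of that child, and returns. At a leaf $\tau$ it visits facility $i$ with probability $w_{\tau i}/(m_\tau y_\tau)$, and returns. We read these probabilities as fractions of flow.

The facilities visited from the leaves are open, and they occur in the order of the levels. They therefore form a route, which is no longer than the walk just described. By (15), a node of depth $r$ and size $m$ is visited by at most $\kappa^rm/(1+\epsilon)\le m$ units. In particular, the load on $i$ is at most $\Lambda_i$.

Obtain $Z_s$ by deleting every route that meets a facility with $\Lambda_i>Ku_i$. This ensures $(P1)$. By (5) and (6), we have $\sum_{i\in F_t}E[\Lambda_i]=m_\sigma$ for each level $t$. So Lemma 9 bounds the expected amount deleted by $\epsilon m_\sigma$. All clients lose the same fraction of their flow, since their tours have the same distribution. The expected amount that remains for client $j$ is thus at least
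$$\Bigl(\frac1{1+\epsilon}-\epsilon\Bigr)\frac{a_{\sigma j}}{y_\sigma}\ge(1-2\epsilon)\frac{a_{\sigma j}}{y_\sigma}.$$

Over all trials, the expected number of nodes labeled $\tau$ is $\lambda y_\tau$. Property $(P2)$ now follows from (3) and (7). Property $(P3)$ follows by bounding the flow through each node by its size, and comparing with (2) term by term. ∎

Since $\lambda$ does not depend on $n$, some clients and facilities will deviate badly from their expectations. We send the affected demand to the reserve facilities. This displaces other demand, which in turn goes to its own reserve facilities, and so on. The extra capacity makes this process die out.

**Lemma 11** *The open facilities admit a $(1+10\epsilon)$-relaxed solution whose expected shipping cost is at most $6E[c(Z)]+20(f^*+c^*)$, where $c(Z)$ is the shipping cost of $Z$.*

**Proof:** Call client $j$ *bad* if $Z$ ships less than $(1-4\epsilon)d_j$ from it. Call facility $i$ *bad* if its load in $Z$ exceeds $(1+5\epsilon)u_i$. All others are *good*. Set
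$$L=1+\lceil\epsilon^{-1}\ln(2k)\rceil,\qquad\pi=\frac\epsilon{6k},\qquad\omega=\frac1{1-4\epsilon},\qquad q=1-6\epsilon.$$
If $C_0$ is large enough, then $LK\le\epsilon\lambda$.

Condition on the outcomes of any set of at most $L$ trials. By $(P1)$, these trials contribute at most $\epsilon u_i$ to the load of $i$ in $Z$. The other trials contribute an expected load of at most $(1+3\epsilon)u_i$, in independent terms of at most $Ku_i/\lambda$. They also ship an expected amount of at least $(1-3\epsilon)d_j$ from $j$, in independent terms of at most $d_j/\lambda$. By the Chernoff bounds, any given client or facility is bad with conditional probability at most
$$\exp(-\Omega(\epsilon^2\lambda/K))\le\pi.\tag{16}$$

*The repair.* Discard the flow of the bad clients. Scale the flow of each good client $j$, by a factor of at most $\omega$, so that it ships exactly $d_j$. Let $x_{ij}$ be the amount that now passes from $j$ through $i$, and define $Z_s(i,j)$ and $Z(i,j)$ likewise. Then $x_{ij}\le\omega Z(i,j)$.

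Fix a level $t$. Define numbers $e_i$ for $i\in F_t$, and $b_j=b_j^t$ for $j\in D$, as follows. They equal 1 for bad facilities and bad clients. For good ones,
$$e_i=\frac q{u_i}\sum_jz_{ij}b_j,\qquad b_j=\frac1{d_j}\sum_{i\in F_t}x_{ij}e_i.\tag{17}$$
Substituting for $b$ expresses $e$ as the fixed point of a map from $[0,1]^{F_t}$ to itself that contracts the maximum norm by the factor $q$. So there is a unique solution with entries in $[0,1]$.

At level $t$, remove a fraction $e_i$ of the flow through each facility $i$. Send the removed flow of client $j$ through the reserve facilities of this level instead, in the proportions $z_{ij}/d_j$. Do this independently at each level. A bad client uses the reserve facilities, in the same proportions, at every level.

The amount that passes from $j$ through $i\in F_t$ becomes $(1-e_i)x_{ij}+b_jz_{ij}$. A bad facility now has load at most $u_i$. By (17), a good one has load at most
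$$(1-e_i)\,\omega(1+5\epsilon)u_i+e_iu_i/q\le(1+10\epsilon)u_i.$$
Replacing $i$ by $i'$ lengthens a route of client $j$ by at most $2(c_{ij}+c_{i'j})$. A route of a bad client has length at most twice the sum of the distances from the client to its facilities. So the shipping cost is at most
$$\omega\,c(Z)+2\sum_t\sum_{i\in F_t}\sum_jc_{ij}\,(e_ix_{ij}+b^t_jz_{ij}).\tag{18}$$

*The expected cost of the repair.* Fix $t$ again. Let $\psi_r$ be the largest conditional expectation of any $b_j$, given any possible outcomes of any fixed set of at most $r$ trials. For $r\le L$, (16) and (17) show that under any such conditioning, $e_i$ has expectation at most $\pi+q\psi_r$.

Now let $r<L$, and condition on at most $r$ trials. We have
$$b_j\le\mathbf 1\{j\text{ is bad}\}+\frac\omega{\lambda d_j}\sum_s\sum_{i\in F_t}Z_s(i,j)\,e_i.$$
In the terms that belong to trial $s$, condition on that trial as well. This fixes $Z_s(i,j)$, and bounds the expectation of $e_i$ by $\pi+q\psi_{r+1}$. By $(P1)$ and $(P2)$, the expectation of $\sum_s\sum_{i\in F_t}Z_s(i,j)$ under the original conditioning is at most $(r+\lambda)d_j\le(1+\epsilon)\lambda d_j$. Therefore
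$$\psi_r\le\pi+\omega(1+\epsilon)(\pi+q\psi_{r+1})\le3\pi+(1-\epsilon)\psi_{r+1}.$$
Since $\psi_L\le1$, we obtain
$$\psi_0\le\psi_1\le3\pi/\epsilon+(1-\epsilon)^{L-1}\le1/k.$$

Thus $E[b_j^t]\le1/k$. Moreover, given any one trial, $e_i$ has expectation at most $2/k$, and so $E[e_ix_{ij}]\le(2\omega/k)E[Z(i,j)]$. For each level, the triangle inequality gives $\sum_{i\in F_t}\sum_jc_{ij}Z(i,j)\le c(Z)$. By Lemma 1, the expectation of (18) is then at most $5\omega E[c(Z)]+20(f^*+c^*)$, and $5\omega\le6$. ∎

By Lemmas 1, 10 and 11, the expected total cost is at most 6 times the value of the linear program, plus $30(f^*+c^*)$. Lemma 8 bounds this value, and
$$\lambda P\log(k/\epsilon)=O(h^4\epsilon^{-4}\log^3(k/\epsilon)).$$
Rescaling $\epsilon$ gives our second main result.

**Theorem 12** *Let $0<\epsilon\le1$, let $2\le B\le k$ be an integer, and let $h=\lceil\log_Bk\rceil$. The metric $k$-level capacitated facility location problem with splittable demands has a randomized*
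$$\bigl(O(h^4\epsilon^{-4}\log^3(k/\epsilon)),\ O(Bh);\ 1+\epsilon\bigr)\text{-approximation algorithm}$$
*with expected running time $(n/\epsilon)^{O(h)}$. In particular, for fixed $\epsilon$:*

1. *$B=2$ gives an $(O(\log^7k),O(\log k);1+\epsilon)$-approximation algorithm with expected running time $n^{O(\log k)}$;*
2. *for fixed $\gamma\in(0,1]$, $B=\lceil k^\gamma\rceil$ gives an $(O(\log^3k),O(k^\gamma);1+\epsilon)$-approximation algorithm with polynomial expected running time.*

Both main results extend to the model in which each client must use a single route, at the price of a larger violation in the algorithm. For Theorem 6, replace the client by $\Delta$ clients of unit demand. This number is polynomial for fixed $k$, and the flow of Lemma 3 is integral. For Theorem 12, assume that no demand exceeds any capacity. Skutella [22] showed that a single-source flow can be made unsplittable in polynomial time, with no increase in cost, so that each arc carries at most twice its original flow plus the largest demand. We apply this to the reversed network, with a source attached to level $k$ and with each open facility represented by an arc. This gives the cost bounds of Theorem 12 with violation $3+2\epsilon$.
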